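\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newcommand{\Sy}{(\mathcal S)}
\newcommand{\Fi}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\pf}{\noindent\textbf{Proof:}\par\smallskip}
\newcommand{\step}[1]{\par\medskip\underline{#1}:\par\smallskip}

\begin{document}

\title{Mean field games equations with quadratic Hamiltonian and measure data: a Widder theorem up to the critical growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the second-order mean field games equations with quadratic Hamiltonian on the $d$-dimensional torus, for a local congestion cost that is nonnegative and nondecreasing in the density $m$. When this cost is $O(1+m^{2/d})$, with merely measurable dependence on time and space, we classify all the solutions of unit mass on an open time interval. Each has an initial and a terminal trace, and each pair of probability measures is attained by exactly one equilibrium, which depends continuously on it. The exponent is sharp in this class: for every $\theta>2/d$ there is a smooth nondecreasing cost, depending on $(t,x,m)$ and $O(1+m^\theta)$, with infinitely many equilibria issued from a Dirac mass. When the cost is a bounded potential plus a function of $m$ of power type, we prove the existence of traces and the existence of solutions for all measures, whatever the power.
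\end{abstract}

\section*{Introduction}

In the theory of J.-M. Lasry and P.-L. Lions \cite{LL}, a continuum of agents who pay a quadratic cost to control their drift is in equilibrium when
$$\mathrm{(HJB)}\qquad \partial_t u+\frac{\sigma^2}{2}\Delta u+\frac12|\nabla u|^2=-f(t,x,m)$$
$$\mathrm{(K)}\qquad \partial_t m+\nabla\cdot(m\nabla u)=\frac{\sigma^2}{2}\Delta m .$$
The initial distribution is given. At time $T$ one prescribes either the payoff $u_T$ or, in the \emph{planning problem}, the distribution.

With the unknowns $\phi=e^{u/\sigma^2}$ and $\psi=me^{-u/\sigma^2}$ of \cite{GLL}, and after a linear change of time that brings us to $\sigma^2=2$, the equations become
$$\Sy\qquad \partial_t\phi+\Delta\phi=g(t,x,\phi\psi)\,\phi,\qquad \partial_t\psi-\Delta\psi=-g(t,x,\phi\psi)\,\psi,$$
where $g=-f/2$ is the congestion cost. O. Gu\'eant \cite{G} solves $\Sy$ by treating the two heat equations in turn, for a bounded $g\ge0$ that is nondecreasing in $m$, and for an initial density in $L^2$.

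For a single heat equation, much more is known. By Widder's theorem \cite{W}, positive solutions correspond one to one to their initial traces, which are measures. The same holds for the porous medium equation \cite{AC,DK}. The form $\Sy$ suggests asking the same question for the game: what are \emph{all} the equilibria on $(0,T)$? On the torus, and for $g\ge0$ nondecreasing in $m$, we obtain the following answers.
\begin{itemize}
\item If $g\le K(1+m^{2/d})$, every solution of unit mass satisfies $m\le C\min(t,T-t)^{-d/2}$ and has traces at $0$ and $T$. The trace map is a homeomorphism from the set of equilibria onto the set of all pairs of probability measures. The problem with a continuous terminal payoff also has exactly one solution for every initial measure (Theorem 1). This covers the linear cost $g=m$ in dimensions $1$ and $2$.
\item If $g=g_0(m)+V(t,x)$ with $V$ bounded and $g_0$ comparable to $m^\theta$ at infinity, then for every $\theta$ and every $d$ all solutions have traces and all pairs of measures are attained (Theorems 1 and 2).
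\item For every $\theta>2/d$, uniqueness fails for some smooth nondecreasing $g\le K(1+m^\theta)$ (Theorem 3). This cost depends on $(t,x)$ and is not strictly increasing. Uniqueness for the pure power $m^\theta$, $\theta>2/d$, is not settled here.
\end{itemize}

When $g=0$, the planning problem is Schr\"odinger's system, solved by Fortet \cite{F} and Beurling \cite{B}. With congestion, it was solved by P.-L. Lions \cite{Li} for smooth positive data, using the above change of variables. Porretta \cite{P1} built weak solutions for more general Hamiltonians, again with regular positive data; see also \cite{ACC,BFG}. For a terminal payoff and smooth data, the change of variables gives classical solutions without growth restriction \cite{CLLP}. Rougher data have been studied mainly without diffusion: variational solutions in \cite{GMST,OPS}, interior bounds on the density in \cite{LS}, and a Dirac mass in dimension one in \cite{CMP}. The spreading of a Dirac mass is also discussed, by formal methods, in \cite{BGU}. We know of no earlier classification of the solutions of $\Sy$.

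The main difficulty is that the cost may be infinite. If $g=m^{2/d}$ and the agents start from a point, their expected cost diverges. The condition $\psi(0)=m_0/\phi(0)$ then has no meaning, and neither do the boundary terms in the uniqueness proof of \cite{LL}. In fact, the scalar equation $\partial_t\psi-\Delta\psi=-\psi^{1+2/d}$ has no solution at all issued from a Dirac mass \cite{BF}. We use a bounded form of the Lasry--Lions functional, in the spirit of the truncations of \cite{P2}. We show that it tends to zero at both ends because, at time $t$, agents at distance $O(\sqrt t)$ from each other are still mixed by the noise. Above the critical growth, a thin layer of agents can prevent this mixing.

Section 1 gives the definitions and a minimality property. Section 2 contains the estimates valid for all solutions. The classification is proved in section 3. Section 4 deals with higher powers and section 5 with the counterexample.

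\section{From mean field games equations to two heat equations without data}

Let $\Omega=\mathbb R^d/\mathbb Z^d$ and $\tau(t)=\min(t,T-t)$. We write $|x-y|$ for the distance on $\Omega$, and $W_1$ for the Kantorovich distance on the compact set $\mathcal P(\Omega)$ of probability measures. Integrals without a domain are over $\Omega$. Our standing hypothesis, for some $\theta>0$, is
\begin{itemize}
\item[$(H_\theta)$] $g(t,x,m)$ is measurable in $(t,x)$, continuous and nondecreasing in $m\ge0$, and $0\le g\le K(1+m^\theta)$.
\end{itemize}
Constants $c,C$ depend only on $d$, $T$ and the constants in the hypotheses, unless otherwise stated.

\begin{Def}
A \emph{solution} is a pair $(\phi,\psi)$ of positive continuous functions on $(0,T)\times\Omega$ that satisfies $\Sy$ in the sense of distributions, with $\int\phi\psi=1$ at all times. We write
$$m=\phi\psi,\qquad v=\log\phi,\qquad p=g(t,x,m).$$
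It has \emph{traces} $\mu_0$ and $\mu_T$ if $m(t)$ converges weakly to these measures as $t\to0$ and $t\to T$. It has \emph{terminal value} $\phi_T$ if $\phi(t)\to\phi_T$ uniformly as $t\to T$. It is \emph{normalized} if $\int\phi(T/2)=1$.
\end{Def}

The pairs $(c\phi,\psi/c)$, $c>0$, describe the same equilibrium, and exactly one of them is normalized. The change $(t,\phi,\psi)\to(T-t,\psi,\phi)$, called time reversal, preserves the form of $\Sy$ and all our hypotheses on $g$.

Since $p$ is locally bounded, $\phi$ and $\psi$ have one time derivative and two space derivatives in $L^q_{\rm loc}$ for all $q<\infty$, and their gradients are continuous \cite{LSU}. This justifies the computations below. If $g$ is locally H\"older continuous, $(u,m)=(2v,m)$ is a classical solution of (HJB)--(K). We have
\begin{equation}\label{eqs}
\partial_tv+\Delta v+|\nabla v|^2=p,\qquad \frac{d}{dt}\int m\zeta=\int m\,(\partial_t\zeta+\Delta\zeta+2\nabla v\cdot\nabla\zeta)
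\end{equation}
for test functions $\zeta$, and $\partial_tm+\nabla\cdot(mb)=0$ with $b=\nabla\log(\phi/\psi)$.

Let $\Gamma_t$ be the heat kernel and $P_t=e^{t\Delta}$. For $s<t$, the Feynman--Kac formula gives
$$\phi(s,x)=\int\Gamma^p_{s,t}(x,y)\phi(t,y)\,dy,\qquad\psi(t,y)=\int\psi(s,x)\Gamma^p_{s,t}(x,y)\,dx,$$
\begin{equation}\label{FK}
\Gamma^p_{s,t}(x,y)=\Gamma_{t-s}(x-y)\,\E_{x,y}\Big[e^{-\int_s^tp(t',X_{t'})dt'}\Big]\le\Gamma_{t-s}(x-y),
\end{equation}
where $X$ is the Brownian bridge from $(s,x)$ to $(t,y)$. In particular
\begin{equation}\label{one}
\iint\psi(s,x)\,\Gamma^p_{s,t}(x,y)\,\phi(t,y)\,dx\,dy=1 .
\end{equation}
A bridge on $\Omega$ is a mixture of projected Euclidean bridges. Hence
\begin{equation}\label{bridge}
\text{the density of }X_{t'}\text{ is at most }C\min(t'-s,t-t')^{-d/2}.
\end{equation}

For a probability density $\rho$, let $\Fi(\rho)=\int|\nabla\rho|^2/\rho$. The Gagliardo--Nirenberg inequality for $\sqrt\rho$ reads
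\begin{equation}\label{GN}
\int\rho^{1+2/d}\le C(1+\Fi(\rho)).
\end{equation}

We start with the time-symmetric form of the optimality of equilibria, which is classical for $g=0$ (see \cite{CGP}).

\begin{Proposition}\label{min}
Let $(\phi,\psi)$ be a solution and $0<s<t<T$. Let $\rho$ be positive and continuous on $[s,t]\times\Omega$, with $\partial_t\rho+\nabla\cdot(\rho\beta)=0$, where $\beta$ and $\nabla\rho$ are bounded. If $\rho=m$ at times $s$ and $t$, then
$$\int_s^t\Big(\int m|b|^2+\Fi(m)\Big)\le\int_s^t\Big(\int\rho|\beta|^2+\Fi(\rho)+4\int p\,(\rho-m)\Big).$$
\end{Proposition}

\pf
The functions $S=\frac12\log(\phi/\psi)$ and $h=\frac12\log m$ satisfy $\partial_tS+\Delta h+|\nabla h|^2+|\nabla S|^2=p$. Therefore
$$\frac d{dt}\int\rho S=\int\rho p+\int\rho\,(\beta\cdot\nabla S-|\nabla S|^2)+\int(\nabla\rho\cdot\nabla h-\rho|\nabla h|^2)\le\int\rho p+\frac14\int\rho|\beta|^2+\frac14\Fi(\rho),$$
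with equality for $(\rho,\beta)=(m,b)$. We integrate in time and subtract.\qed
\medskip

Our competitors are of the form $\rho(t)=P_{r(t)^2}m(t)$, with $r\ge0$ Lipschitz. They are averages of the time-dependent translations used in \cite{PS}. Indeed, $\rho$ is the law of $Y=Z+r\xi$, where $Z$ has law $m$ and $\xi$ is an independent centered Gaussian vector of covariance $2\,\mathrm{Id}$. We may take $\beta(Y)=\E[b(Z)+r'\xi\,|\,Y]$, and $\E[\xi\,|\,Y]=-2r\nabla\log\rho(Y)$. By Jensen's inequality,
\begin{equation}\label{conv}
\int\rho|\beta|^2\le\int m|b|^2+2d\,r'^2,\qquad\Fi(\rho)\le\min\Big(\Fi(m),\frac d{2r^2}\Big).
\end{equation}
The same holds, with $b=0$, if $m(t)$ is replaced by a fixed density.

\section{Properties of the solutions of $\Sy$}

The first estimate is invariant under parabolic scaling. It is the only place in this section where the monotonicity of $g$ is used.

\begin{Proposition}\label{fisher}
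Suppose $(H_{2/d})$. If $[t_0-2\delta,t_0+2\delta]\subset(0,T)$, every solution satisfies
$$\int_{t_0-\delta}^{t_0+\delta}\Fi(m(t))\,dt\le C .$$
\end{Proposition}

\pf
We use Widman's hole-filling argument \cite{Wi}. Let $A(a)=\int_{|t-t_0|\le a\delta}\Fi(m)\,dt$ and $1\le a<a'\le2$. Take $r=\sqrt\delta$ for $|t-t_0|\le a\delta$, $r=0$ for $|t-t_0|=a'\delta$, and $r$ affine in between. Then $\int r'^2dt=2/(a'-a)$.

Where $\rho\ge m$ we have $p\le g(t,x,\rho)$, and elsewhere $p(\rho-m)\le0$. Hence, by \eqref{GN},
$$\int p(\rho-m)\le\int\rho\,g(t,x,\rho)\le C(1+\Fi(\rho)).$$
We apply Proposition \ref{min} and \eqref{conv}. The terms $\int m|b|^2$ cancel. We bound $\Fi(\rho)$ by $d/(2\delta)$ on the inner interval and by $\Fi(m)$ outside it. This gives
$$A(a)\le A(a')\le\frac C{a'-a}+C\,(A(a')-A(a)).$$
So $A(a)\le\vartheta A(a')+1/(a'-a)$ with $\vartheta=C/(C+1)<1$. We iterate along $a_k=2-1/(k+1)$. Since $A(2)<\infty$, we get $A(1)\le\sum_{k\ge0}\vartheta^k(k+1)(k+2)$.\qed
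\medskip

We now use both heat equations to obtain a pointwise bound.

\begin{Proposition}\label{sup}
Suppose $(H_{2/d})$. Every solution satisfies $m\le C\tau^{-d/2}$, and hence $p\le C/\tau$.
\end{Proposition}

\pf
Take $t_0$ and $\delta$ as above. Let $s=t_0-\delta$, $t=t_0+\delta$ and $M=\delta^{d/2}\max_{[s,t]\times\Omega}m$.

\step{The cost of a Brownian bridge}
Let $q=1+d/2$, with conjugate exponent $q'=(d+2)/d$. By \eqref{GN} and Proposition \ref{fisher},
$$\int_s^t\!\!\int p^q\le C\int_s^t\!\!\int(1+m^{1+2/d})\le C .$$
Put $\varepsilon=(2+M)^{-2/d}$. Within time $\varepsilon\delta$ of $s$ or $t$ we use $p\le K(1+M^{2/d}/\delta)$. At the other times, \eqref{bridge} gives
$$\E_{x,y}\,p(t',X_{t'})\le C\|p(t')\|_{L^q}\min(t'-s,t-t')^{-1/q'}.$$
By H\"older's inequality in time, for all $x$ and $y$,
$$\E_{x,y}\int_s^tp(t',X_{t'})\,dt'\le\omega(M):=C+C\big(\log(2+M)\big)^{d/(d+2)}.$$

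\step{A sublinear bound}
By \eqref{FK}, and then \eqref{bridge} at time $t_0$,
\begin{align*}
m(t_0,z)&\le\iint\psi(s,x)\Gamma_\delta(x-z)\Gamma_\delta(z-y)\phi(t,y)\,dx\,dy\\
&\le C\delta^{-d/2}\iint\psi(s,x)\Gamma_{2\delta}(x-y)\phi(t,y)\,dx\,dy .
\end{align*}
Jensen's inequality gives $\Gamma_{2\delta}(x-y)\le e^{\omega(M)}\Gamma^p_{s,t}(x,y)$. We use \eqref{one}, and the fact that $e^{\omega(M)}=o(M)$ as $M\to\infty$, to get
\begin{equation}\label{sublin}
\delta^{d/2}m(t_0,z)\le Ce^{\omega(M)}\le2^{-1-d/2}M+C .
\end{equation}

\step{Conclusion}
Let $J\subset(0,T)$ be a compact interval and $\tau_J$ the distance to its endpoints. Let $M^*$ be the maximum of $\tau_J^{d/2}m$ on $J\times\Omega$, attained at $(t_0,z)$. With $\delta=\tau_J(t_0)/2$ we have $M\le M^*$, and \eqref{sublin} gives $2^{-d/2}M^*\le2^{-1-d/2}M^*+C$. So $M^*\le C$, and we let $J$ increase to $(0,T)$.\qed
\medskip

The agents move according to the Markov kernel
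$$Q_{s,t}(x,y)=\Gamma^p_{s,t}(x,y)\frac{\phi(t,y)}{\phi(s,x)},\qquad m(t,y)=\int m(s,x)Q_{s,t}(x,y)\,dx .$$
The bound $p\le C/t$ is not integrable. It is nevertheless enough to make $Q$ Gaussian on each dyadic interval.

\begin{Proposition}\label{gauss}
Consider a solution with $p\le C_0/\tau$. For $t/2\le s<t\le T/4$,
\begin{equation}\label{Q}
\frac c{(t-s)^{d/2}}\,e^{-\frac{|x-y|^2}{2(t-s)}}\le Q_{s,t}(x,y)\le\frac C{(t-s)^{d/2}}\,e^{-\frac{|x-y|^2}{8(t-s)}} .
\end{equation}
The solution has traces, and $W_1(m(t),\mu_0)+W_1(m(T-t),\mu_T)\le C\sqrt t$.
\end{Proposition}

\pf
For $t\le T/4$, let $U_t=\log P_t\phi(2t)$, and let $L(t)$ be its Lipschitz constant. By \eqref{FK}, $U_t-A\le v(t)\le U_t$ with $A=C_0\log2$. For $T/8<t\le T/4$ we have $L(t)\le\sup|\nabla\log\Gamma_t|\le C$.

Let $t\le T/8$, and view all functions as periodic on $\mathbb R^d$. We have $\phi(2t,\cdot+z)\le e^{A+L(2t)|z|}\phi(2t,\cdot)$. Since $P_t$ commutes with translations,
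$$U_t(x+z)-U_t(x)\le A+L(2t)|z| .$$
Moreover $U_t(x)+|x|^2/(4t)$ is convex, being the logarithm of a Laplace transform. So the left-hand side is at least $\nabla U_t(x)\cdot z-|z|^2/(4t)$. Taking $|z|=\sqrt t$, we get $L(t)\le L(2t)+(A+\frac14)/\sqrt t$. Summing over dyadic times gives $L(t)\le C/\sqrt t$, and
$$|v(t,x)-v(t,y)|\le C\Big(1+\frac{|x-y|}{\sqrt t}\Big),\qquad t\le T/4 .$$

For $t/2\le s<t$, the kernel $\Gamma^p_{s,t}$ lies between $e^{-A}\Gamma_{t-s}$ and $\Gamma_{t-s}$. The last estimate then shows that $c\le\phi(s,x)/\phi(t,x)\le C$. Since $\Gamma_{t-s}(x-y)$ is comparable to $(t-s)^{-d/2}e^{-|x-y|^2/(4(t-s))}$, we obtain \eqref{Q}.

In particular $W_1(m(s),m(t))\le C\sqrt t$ for these $s$ and $t$. Summing over dyadic times, $m(t)$ is Cauchy as $t\to0$, with the stated rate. Time reversal gives the result at $T$.\qed

\section{Solving the system $\Sy$ for arbitrary measures}

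The next proposition replaces the integration by parts at $t=0$. Its test function may oscillate faster and faster as $t\to0$.

\begin{Proposition}\label{flux}
Consider two solutions with $p_1,p_2\le C_0/\tau$ and the same initial trace. Let $\zeta$ and $\nabla\zeta$ be continuous on $(0,T)\times\Omega$, with $|\zeta|\le1$. If $D(t)=\int(m_1+m_2)|\nabla\zeta|^2$ is integrable on $(0,T)$, then
$$\liminf_{t\to0}\Big|\int(m_1-m_2)\zeta\Big|=0 .$$
The same holds as $t\to T$ if, instead, the terminal traces agree.
\end{Proposition}

\pf
Fix $L\ge1$ and let $t\le T/4$ be so small that $r=L\sqrt t<1/4$. Let $\zeta_r(y)$ be the mean of $\zeta(t,\cdot)$ on the ball $B(y,r)$. It is $(d/r)$-Lipschitz, so Proposition \ref{gauss} gives
$$\Big|\int(m_1-m_2)(t)\,\zeta_r\Big|\le\frac CL .$$
Let $Q$ be the kernel $Q_{t/2,t}$ of the $i$-th solution. By the upper bound in \eqref{Q},
\begin{align*}
\int Q(x,y)|\zeta-\zeta_r|(y)\,dy&\le\frac CL+Ct^{-d/2}\int_{B(x,r)}|\zeta-\zeta_r|\\
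&\le\frac CL+Ct^{-d/2}\,r\int_{B(x,2r)}|\nabla\zeta| .
\end{align*}
By the lower bound in \eqref{Q}, the last term is at most $C_L\sqrt t\int Q(x,y)|\nabla\zeta(y)|\,dy$. We integrate against $m_i(t/2,x)$ and use the Cauchy--Schwarz inequality. Altogether,
$$\Big|\int(m_1-m_2)(t)\,\zeta\Big|\le\frac CL+C_L\sqrt{tD(t)},$$
with $C$ independent of $L$. Since $D$ is integrable, $tD(t)\to0$ along a sequence $t\to0$. We conclude by letting $L\to\infty$. The statement at $T$ follows by time reversal.\qed

\begin{Proposition}\label{uniq}
Suppose $(H_\theta)$ for some $\theta$. Consider two solutions with $p_1,p_2\le C_0/\tau$ and the same initial trace. Suppose that they have the same terminal trace, or the same positive continuous terminal value. Then $m_1=m_2$ and $\phi_1/\phi_2$ is constant.
\end{Proposition}

\pf
\step{The controls agree}
Let $w=v_1-v_2$, $\Theta(w)=\tanh(w/4)$, and
$$\zeta=\Theta(w)=\frac{\sqrt{\phi_1}-\sqrt{\phi_2}}{\sqrt{\phi_1}+\sqrt{\phi_2}},\qquad I(t)=\int(m_1-m_2)\zeta .$$
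We have $\partial_tw+\Delta w+(\nabla v_1+\nabla v_2)\cdot\nabla w=p_1-p_2$. By \eqref{eqs},
$$I'=\int\Theta'(w)(m_1-m_2)(p_1-p_2)+\int\big[(m_1+m_2)\Theta'(w)+(m_1-m_2)\Theta''(w)\big]|\nabla w|^2 .$$
The first term is nonnegative. Since $|\Theta''|\le\Theta'/2$ and $0<\Theta'\le1/4$, we get
$$I'\ge2\int(m_1+m_2)|\nabla\zeta|^2 .$$
As $|I|\le2$, the right-hand side is integrable and $I$ has limits at $0$ and $T$. Proposition \ref{flux} gives $I(0+)=0$. We also have $I(T-)=0$, either by Proposition \ref{flux} or because $\zeta\to0$ uniformly. Hence $I=0$ and $\nabla w=0$.

\step{The densities agree}
Now $m_1$ and $m_2$ solve the same linear Kolmogorov equation. Its drift may be unbounded near $t=0$, so an argument is still needed. Let
$$\tilde\zeta=\frac{m_1-m_2}{m_1+m_2},\qquad J(t)=\int(m_1-m_2)\tilde\zeta=\int(m_1+m_2)\tilde\zeta^2\in[0,2].$$
The common equation gives $J'=-2\int(m_1+m_2)|\nabla\tilde\zeta|^2$. Proposition \ref{flux} applies again and yields $J(0+)=0$. So $J=0$ and $m_1=m_2$. Then $p_1=p_2$, and $\partial_tw=0$.\qed
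\medskip

We turn to existence. For a bounded cost we look for a fixed point of a backward-forward sweep, as in \cite{F,G}.

\begin{Proposition}\label{bdd}
Suppose $(H_\theta)$ and $g\le n$. For all $\mu_0,\mu_T\in\mathcal P(\Omega)$ there is a solution with these traces. For every $\mu_0$ and every positive continuous $\phi_T$ there is a solution with initial trace $\mu_0$ and terminal value $\phi_T$.
\end{Proposition}

\pf
For $0\le p\le n$ we have $e^{-nT}\Gamma_{t-s}\le\Gamma^p_{s,t}\le\Gamma_{t-s}$ whenever $0\le s<t\le T$. Let $\kappa=e^{-nT}\min\Gamma_T/\max\Gamma_T$, and consider the closed convex set
$$\mathcal K=\{(p,h)\in L^2((0,T)\times\Omega)\times C(\Omega):\ 0\le p\le n,\ \kappa\le h\le1/\kappa\}.$$
Given $(p,h)$, solve the linear backward equation with potential $p$ and terminal measure $\mu_T/h$, and call the solution $\phi$. Then solve the forward equation with initial measure $\mu_0/\phi(0)$, and call the solution $\psi$. The map
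$$(p,h)\mapsto\Big(g(t,x,\phi\psi),\ \psi(T)\Big/\!\int\psi(T)\Big)$$
sends $\mathcal K$ to itself.

By \eqref{bridge}, $|\Gamma^p_{s,t}-\Gamma^{\tilde p}_{s,t}|\le C\|p-\tilde p\|_{L^q}\Gamma_{t-s}$ for any fixed finite $q>1+d/2$. Since the potentials are bounded by $n$, the map is continuous. The functions $\phi$ and $\psi$ are uniformly bounded and equicontinuous on compact subsets of $[0,T)\times\Omega$ and $(0,T]\times\Omega$ respectively. By Ascoli's theorem and dominated convergence, the image is relatively compact.

Schauder's theorem gives a fixed point. It solves $\Sy$, and $\psi(T)=ch$ for some $c>0$. So its traces are $\mu_0$ and $c\mu_T$, and conservation of mass gives $c=1$. For a terminal value, we drop $h$ and start the backward equation from $\phi_T$.\qed

\begin{Proposition}\label{limit}
Let $g$ and $g_n$ satisfy $(H_\theta)$ with the same constants. Suppose that, for each $R$, $g_n=g$ on $\{m\le R\}$ when $n$ is large. Let $(\phi_n,\psi_n)$ be solutions for $g_n$, with $m_n$ bounded on compact subsets of $(0,T)\times\Omega$ uniformly in $n$. Suppose that they have traces and that, for some $\alpha>0$,
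$$W_1(m_n(t),\mu^n_0)+W_1(m_n(T-t),\mu^n_T)\le Ct^\alpha .$$
Suppose finally that they are all normalized, or that they all have the same positive continuous terminal value $\phi_T$. Then a subsequence converges locally uniformly to a solution for $g$, and the traces converge to its traces. In the second case the limit has terminal value $\phi_T$.
\end{Proposition}

\pf
On a compact time interval, $p_n$ is uniformly bounded. By \eqref{FK}, applied on a slightly larger interval, any two values of $\phi_n$ there are comparable, and so are any two values of $\psi_n$. In the normalized case, $\int\phi_n\psi_n=1$ shows that both are locally bounded above and below. Parabolic estimates give a convergent subsequence. We pass to the limit in $\Sy$ by dominated convergence, and in the traces by the uniform modulus.

In the second case we need bounds up to $T$, with constants that may depend on $\phi_T$. We omit the index $n$. By \eqref{eqs},
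$$\frac d{dt}\int(m-1)v=\int(m-1)p+\int(m+1)|\nabla v|^2\ge\int p-C,\qquad\frac d{dt}\int v\le\int p .$$
The oscillations of $v(T/2)$ and of $\log\phi_T$ are bounded. So the first inequality gives $\int_{T/2}^T\int p\le C$, and the second then gives $\phi(T/2)\ge c$. Hence $\psi(T/2)\le C$. By \eqref{FK}, $\psi\le C$ and $\phi\le\max\phi_T$ on $[T/2,T)$, so $p\le C$ there. Consequently
$$e^{-C(T-t)}P_{T-t}\phi_T\le\phi(t)\le P_{T-t}\phi_T,\qquad T/2\le t<T .$$
We conclude as in the first case, and these inequalities pass to the limit.\qed
\medskip

We can now state the classification.

\begin{Theorem}
Suppose $(H_{2/d})$.
\begin{enumerate}
\item Every solution has traces $\mu_0,\mu_T\in\mathcal P(\Omega)$. With $C=C(d,T,K)$, it satisfies
$$m(t,x)\le C\min(t,T-t)^{-d/2},\qquad W_1(m(t),\mu_0)+W_1(m(T-t),\mu_T)\le C\sqrt t .$$
\item The map $(\phi,\psi)\mapsto(\mu_0,\mu_T)$ is a bijection from the set of normalized solutions onto $\mathcal P(\Omega)\times\mathcal P(\Omega)$. It is a homeomorphism for locally uniform convergence and weak convergence.
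\item For every $\mu_0\in\mathcal P(\Omega)$ and every $u_T\in C(\Omega)$, there is exactly one solution with initial trace $\mu_0$ and terminal value $e^{u_T/2}$.
\end{enumerate}
\end{Theorem}

\pf
The first point is given by Propositions \ref{sup} and \ref{gauss}. Every solution satisfies $p\le C/\tau$, so uniqueness in the other two points follows from Proposition \ref{uniq}.

For existence, we apply Proposition \ref{bdd} to $g_n=\min(g,n)$. These costs satisfy $(H_{2/d})$ with the same $K$. The estimates of the first point are therefore uniform in $n$, and Proposition \ref{limit} provides the solution.

Finally, Proposition \ref{limit} with $g_n=g$ shows that the set of normalized solutions is compact and that the trace map is continuous. Being bijective, it is a homeomorphism.\qed
\medskip

The theorem includes equilibria of infinite cost. If $g=m^{2/d}$ and $\mu_0$ is a Dirac mass, half of the mass of $m(t)$ lies in a ball of radius $C\sqrt t$. Then $\frac d{dt}\int mv\ge\int m^{1+2/d}\ge c/t$, so the mean value of $u$ under $m(t)$ tends to $-\infty$ as $t\to0$.

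The theorem also holds on a cube with Neumann conditions, which is the setting of \cite{G}, for measures on the closed cube. Even reflection leads to a torus and, after rescaling, preserves $(H_{2/d})$. By uniqueness, symmetric data give symmetric solutions.

\section{Power costs of any degree}

In this section $\theta>2/d$, and $g=g_0(m)+V(t,x)$, where $g_0\ge0$ is continuous and nondecreasing, $V$ is measurable, and
\begin{equation}\label{power}
0\le V\le K,\qquad K^{-1}m^\theta-K\le g_0(m)\le K(1+m^\theta).
\end{equation}
Let $\alpha=2/(2+d\theta)$. After enlarging $K$, there is $\Lambda\ge2^d$ such that, for all $m\ge0$,
\begin{equation}\label{work}
g_0(m)\le K(1+m^\theta),\quad g_0(2m)\le K(1+g_0(m)),\quad g_0(\Lambda m)-g_0(m)\ge m^{1/d}-K .
\end{equation}
The next two propositions use only $0\le V\le K$ and \eqref{work}.

\begin{Proposition}\label{action}
Every solution has traces, with $W_1(m(t),\mu_0)+W_1(m(T-t),\mu_T)\le Ct^\alpha$. Moreover $\int_J\int p\le C_J$ for each compact interval $J\subset(0,T)$.
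\end{Proposition}

\pf
Let $G(m)=\int_0^mg_0$, $e(\rho)=\Fi(\rho)+4\int G(\rho)$ and, for $s\le T/4$,
$$A(s)=\int_s^{T-s}\Big(\int m|b|^2+e(m)\Big)dt .$$
By convexity, $p(\rho-m)\le G(\rho)-G(m)+K\rho$. So Proposition \ref{min} bounds $A(s)$ by $4KT$ plus the same integral computed for any competitor.

We start the competitor with $\rho=P_{r^2}m(s)$, where $r$ increases from $0$ to $1$. Since $\rho\le Cr^{-d}$ and $d\theta>2$, Jensen's inequality and \eqref{conv} give
$$e(\rho)\le E(r):=1+\min\big(e(m(s)),Cr^{-d\theta}\big).$$
We choose $r'=(8/T)\sqrt{E(r)}$. This stage lasts at most $T/8$ and costs at most
$$C\int_0^1\sqrt{E(r)}\,dr\le C\big(1+e(m(s))\big)^\gamma,\qquad\gamma=\frac12-\frac1{d\theta}.$$
We do the same backward from $m(T-s)$. In the remaining time, which is at least $T/4$, we interpolate linearly between $P_1m(s)$ and $P_1m(T-s)$. These densities are uniformly smooth and uniformly positive, so this costs at most $C$.

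Since $e(m(s))+e(m(T-s))\le-A'(s)$, we have proved that $A\le C(1-A')^\gamma$. Thus $-A'\ge cA^{1/\gamma}$ wherever $A$ exceeds a fixed constant. As $A$ is nonincreasing, integration from $0$ gives
$$A(s)\le Cs^{-\gamma/(1-\gamma)}=Cs^{2\alpha-1}.$$
For $s\le s'\le2s$ it follows that $W_1(m(s),m(s'))\le\sqrt{sA(s)}\le Cs^\alpha$. Summing over dyadic times gives the initial trace, and time reversal gives the terminal one.

Finally, for $m\ge2$ we have $g_0(m)\le K(1+g_0(m/2))\le K(1+G(m))$. This gives the bound on $p$.\qed
\medskip

An $L^1$ bound on $p$ is too weak for the proof of Proposition \ref{sup}. We first show that $\phi$ and $\psi$ cannot concentrate, by following the mean of $m$ under the weight $\sqrt\phi$.

\begin{Proposition}\label{interior}
For each compact interval $J\subset(0,T)$, every solution satisfies $m\le C_J$ on $J\times\Omega$.
\end{Proposition}

\pf
\step{A differential inequality}
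Let $N(t)=\int\sqrt\phi$ and $\nu=\sqrt\phi/N$. Write $\langle\cdot\rangle$ for the mean under $\nu$, and $a(t)=\langle m\rangle$. By \eqref{eqs},
\begin{equation}\label{N}
\frac{N'}N=\frac12\langle p\rangle-\Fi(\nu),\qquad\frac d{dt}\int m\sqrt\phi=\frac12\int m\sqrt\phi\,\Big(p+\frac32|\nabla v|^2\Big),
\end{equation}
where $\Fi(\nu)=\frac14\langle|\nabla v|^2\rangle$. Since $\langle m-a\rangle=0$, we obtain
\begin{equation}\label{a}
a'\ge\frac12R+a\,\Fi(\nu)-\frac K2a,\qquad R=\big\langle(m-a)(g_0(m)-g_0(a))\big\rangle .
\end{equation}
The integrand in $R$ is nonnegative.

We have $\langle m1_{m>a/2}\rangle\ge a/2$. If $\langle m1_{m>\Lambda a}\rangle\ge a/4$, then \eqref{work} gives $R\ge\frac a8(a^{1/d}-K)$. Otherwise the set $\{m>a/2\}$ has $\nu$-measure at least $1/(4\Lambda)$. Its volume is at most $2/a$, so H\"older's inequality and \eqref{GN} give $1+\Fi(\nu)\ge ca^{2/d}$. In both cases, $a'\ge ca^{1+1/d}$ wherever $a$ exceeds a fixed constant. Since $a$ does not blow up before $T$,
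$$a(t)\le C(T-t)^{-d}.$$

\step{$\phi$ and $\psi$ do not concentrate}
From now on all times lie in a fixed compact subinterval of $(0,T)$, on which the constants depend. By \eqref{a}, $\int R\,dt\le C$. Distinguishing $m\le a+1$ and $m>a+1$, we have $\langle p\rangle\le K+g_0(a+1)+R$. So \eqref{N} gives $N(t')\le CN(t)$ for $t<t'$.

Fix a small $\delta>0$, and let $t_k=t+\delta(1-2^{-k})$ and $y_k=\max\phi(t_k)/N(t)^2$. By \eqref{FK},
$$\max\phi(t_k)\le C2^{kd/2}\int\phi(t_{k+1})\le C2^{kd/2}N(t_{k+1})\sqrt{\max\phi(t_{k+1})} .$$
Hence $y_k\le C2^{kd/2}\sqrt{y_{k+1}}$. The sequence $(y_k)$ is bounded, so iteration gives $y_0\le C$. As $N^2\le\int\phi$, we get $\max\phi(t)\le C\int\phi(t)$. By time reversal, $\max\psi(t)\le C\int\psi(t)$.

\step{Conclusion}
Let $t_0\in J$, $s=t_0-\delta$, $t=t_0+\delta$, and
$$Z=\iint\psi(s,x)\Gamma_{2\delta}(x-y)\phi(t,y)\,dx\,dy\ge c\int\psi(s)\int\phi(t).$$
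Draw $(x,y)$ with density $\psi(s,x)\Gamma_{2\delta}(x-y)\phi(t,y)/Z$ and join the two points by a Brownian bridge. By the previous step, the law of this path has density at most $C$ with respect to stationary Brownian motion on $\Omega$. So, by Proposition \ref{action},
$$\E\int_s^tp(t',X_{t'})\,dt'\le C\int_s^t\!\!\int p\le C .$$
By \eqref{one} and Jensen's inequality, $Z\le C$. As in Proposition \ref{sup}, $m(t_0,\cdot)\le C\delta^{-d/2}Z$.\qed

\begin{Theorem}
Let $\theta>2/d$ and $g=g_0(m)+V(t,x)$, with $g_0\ge0$ continuous and nondecreasing, and suppose \eqref{power}. Every solution has traces, attained at the rate $t^{2/(2+d\theta)}$ in $W_1$, and the set of normalized solutions is compact. Every pair $(\mu_0,\mu_T)\in\mathcal P(\Omega)^2$ is attained by at least one solution. So is every initial trace together with any positive continuous terminal value.
\end{Theorem}

\pf
The traces and the compactness come from Propositions \ref{limit}, \ref{action} and \ref{interior}.

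For existence, replace $g_0$ by $g_{0,n}=\min(g_0,n(1+m^{1/d}))$, $n\ge1$. The new cost satisfies $(H_{2/d})$, with a constant depending on $n$, so Theorem 1 gives a solution with the required data. The last two inequalities in \eqref{work} hold for $n(1+m^{1/d})$ when $K\ge2$ and $\Lambda\ge2^d$, and they are preserved by taking a minimum. So $g_{0,n}$ satisfies \eqref{work} uniformly in $n$. The estimates of Propositions \ref{action} and \ref{interior} are then uniform, and Proposition \ref{limit} applies.\qed

\section{An example above the critical growth}

We now show that the exponent in Theorem 1 cannot be increased. The agents start from the origin, and a thin shell around the sphere $|x|^2=2dt$ carries a high cost. The proportion of agents who start inside the shell is not determined by the data.

\begin{Theorem}
Let $d\ge1$, $T>0$ and $\theta>2/d$. There is $g\in C^\infty([0,T]\times\Omega\times[0,\infty))$ satisfying $(H_\theta)$ for which $\Sy$ has infinitely many solutions with initial trace $\delta_0$ and terminal value $1$, and infinitely many normalized solutions with traces $(\delta_0,\delta_0)$.
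\end{Theorem}

\pf
Choose $\varepsilon\in(0,d/4)$ with $1+2\varepsilon\le\theta(d/2-2\varepsilon)$. Near $x=0$ we identify $\Omega$ with $\mathbb R^d$, and we write $\gamma_t$ for the Euclidean heat kernel.

\step{The function $\phi$}
Let $F$ be smooth, positive, even and convex, with $F(z)=|z|$ for $|z|\ge1$. Then $F(z)-zF'(z)\ge0$. Put
$$h=|x|^2-2dt,\qquad\ell=t^{1+\varepsilon},\qquad\phi_*=\ell F(h/\ell),\qquad\Sigma=\{|h|\le\ell\}.$$
Since $\partial_th+\Delta h=0$, we have, with $z=h/\ell$,
$$p_*:=\frac{\partial_t\phi_*+\Delta\phi_*}{\phi_*}=\frac{4|x|^2F''(z)/\ell+\ell'\,(F(z)-zF'(z))}{\ell F(z)} .$$
This function is supported in $\Sigma$, and $0\le p_*\le Ct^{-1-2\varepsilon}$ for small $t$.

Let $\eta(t,x)$ be a smooth cut-off with values in $[0,1]$, equal to $1$ near $(0,0)$ and with small support. Define
$$\phi=e^{-\lambda(T-t)}(\eta\phi_*+1-\eta),\qquad p=\frac{\partial_t\phi+\Delta\phi}\phi .$$
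On $[0,T]\times\Omega$ minus the point $(0,0)$, both are smooth and $\phi$ is positive. Also $\phi(T)=1$, and $p=\lambda+p_*$ near $(0,0)$. We take $\lambda\ge0$ so large that $p\ge0$.

\step{Two solutions of the Kolmogorov equation}
Let $\mathcal L\rho=\partial_t\rho-\Delta\rho+2\nabla\cdot(\rho\nabla\log\phi)$. Near $(0,0)$, any smooth $k$ satisfies
$$\mathcal L(\phi_*k)=\phi_*(\partial_tk-\Delta k+p_*k).$$
We take $k_\pm=\frac12(\phi_*\pm h)\,t^{-2}\gamma_t\ge0$. The function $ht^{-2}\gamma_t=4\partial_t\gamma_t$ solves the heat equation, so $\mathcal L(\phi_*k_\pm)=0$ outside $\Sigma$. On $\Sigma$, for small $t$,
$$(\partial_t-\Delta)(\phi_*t^{-2}\gamma_t)=t^{-2}\gamma_t\Big(\partial_t\phi_*-\Delta\phi_*+\frac xt\cdot\nabla\phi_*-\frac{2\phi_*}t\Big)=O\Big(\frac{\gamma_t}{t\ell}\Big).$$
The term $p_*k_\pm$ obeys the same bound, and $\phi_*\le C\ell$ on $\Sigma$. Thus $|\mathcal L(\phi_*k_\pm)|\le C\gamma_t/t$ there. The section of $\Sigma$ at time $t$ has $\gamma_t$-measure $O(t^\varepsilon)$.

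Let $\rho_\pm$ be $\phi_*k_\pm$ times a fixed cut-off in $x$, equal to $1$ near $0$ and with small support. The cut-off creates only exponentially small errors. For small $t$ we get
$$\|\mathcal L\rho_\pm(t)\|_{L^1}\le Ct^{\varepsilon-1},\qquad\big\|\rho_\pm(t)-(h_\pm)^2t^{-2}\gamma_t\big\|_{L^1(\mathbb R^d)}\le Ct^\varepsilon,$$
where $h_\pm=\max(\pm h,0)$. The two profiles $(h_\pm)^2t^{-2}\gamma_t$ are carried by disjoint sets and concentrate at $0$. By scaling, their masses $c_\pm>0$ do not depend on $t$.

Solve $\mathcal Lm^s_\pm=0$ on $[s,T]$ with $m_\pm^s(s)=\rho_\pm(s)$. The equation is a contraction in $L^1$. So Duhamel's formula gives $\|m^s_\pm(t)-\rho_\pm(t)\|_{L^1}\le Ct^\varepsilon$ for small $t\ge s$, and $\|m^s_\pm(t)-m^{s'}_\pm(t)\|_{L^1}\le Cs^\varepsilon$ for $s'\le s\le t$. The limits $m_\pm=\lim_{s\to0}m^s_\pm/c_\pm$ are therefore two distinct solutions of $\mathcal Lm=0$, with mass one and initial trace $\delta_0$. They are smooth and positive for $t>0$. The functions $\psi_\pm=m_\pm/\phi$ solve $\partial_t\psi-\Delta\psi=-p\psi$.

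\step{The shell is crowded}
We claim that, for small $t$,
\begin{equation}\label{crowd}
m_+\ge c\,t^{2\varepsilon-d/2}\qquad\text{on }\Sigma .
\end{equation}
Let $(t,x)\in\Sigma$, $R=\sqrt{2dt}$, $\delta=t^{1/2+\varepsilon}$ and $\mathbf e=x/|x|$. Then $\big||x|-R\big|\le\delta$, and up to time $t$ the set $\Sigma$ lies in $\{|y|\le R+\delta\}$. Let $D$ be the open ball of radius $\sqrt t$ centered at $(R+\delta+\sqrt t)\mathbf e$, and $D'$ the concentric ball of half the radius. On $(0,t]\times D$ we have $p=\lambda$.

By the previous step, $\int_{D'}m_+(t/2)\ge c$. Since $\phi(t/2)\le Ct$ on $D'$, it follows that $\int_{D'}\psi_+(t/2)\ge c/t$. By Hopf's lemma and scaling, the Dirichlet heat kernel of $D$, from a point of $D'$ to $y\in D$ and at a time in $[t/4,t/2]$, is at least $c\,t^{-(d+1)/2}\operatorname{dist}(y,\partial D)$. Hence
$$\psi_+(t-\delta^2,y)\ge c\,t^{\varepsilon-1-d/2}\qquad\text{for }|y-(R+3\delta)\mathbf e|\le\delta .$$
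These points are within $5\delta$ of $x$, and $p\le C\delta^{-2}$ on $[t-\delta^2,t]\times\Omega$. By \eqref{FK}, $\psi_+(t,x)\ge c\,t^{\varepsilon-1-d/2}$. Since $\phi(t,x)\ge c\ell$, \eqref{crowd} follows.

\step{The cost $g$}
For $\kappa\in[1/2,1]$, let $\psi_\kappa=\kappa\psi_++(1-\kappa)\psi_-$. No two of these functions are proportional. The pairs $(\phi,\psi_\kappa)$ have mass one, initial trace $\delta_0$ and terminal value $1$.

Let also $\tilde\phi(t,x)=\Gamma^p_{t,T}(x,0)$. It is comparable to $\phi$ at time $T/2$, and so at all earlier times by the maximum principle. The pairs $(\tilde\phi,\psi_\kappa/\psi_\kappa(T,0))$ thus have mass one and traces $(\delta_0,\delta_0)$.

All these pairs solve the two linear equations with potential $p$. By \eqref{crowd}, there are $c_1,t_1>0$ such that all their densities are at least $c_1t^{2\varepsilon-d/2}$ on $\Sigma\cap\{t\le t_1\}$, and such that $p=\lambda+p_*$ on this set. Let $\eta_1(t)$ be a smooth cut-off with values in $[0,1]$, equal to $1$ near $0$ and to $0$ for $t\ge t_1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. We define
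$$g(t,x,m)=(p-\eta_1p_*)+\eta_1p_*\,\chi\Big(\frac{m\,t^{d/2-2\varepsilon}}{c_1}\Big).$$
Along each of our pairs, $g(t,x,m)=p$. So they all solve $\Sy$.

The first term of $g$ is smooth and nonnegative on $[0,T]\times\Omega$. The second is nonnegative and nondecreasing in $m$, and it vanishes near every point $(0,x,m)$. Thus $g$ is smooth. Where the second term is not zero, $t^{2\varepsilon-d/2}\le2m/c_1$, and then $p_*\le Ct^{-1-2\varepsilon}\le C(1+m^\theta)$ by the choice of $\varepsilon$. This proves $(H_\theta)$.\qed
\medskip

In this example $p\le Ct^{-1-2\varepsilon}$, with $\varepsilon$ as small as we wish. So the exponent in the condition $p\le C_0/\tau$ of Proposition \ref{uniq} is also sharp.

\end{document}
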